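\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}

\title{\LARGE\bf A Short Proof of the Uniqueness of Optimal Behavioral Security Investments under Log-Convex Attack Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a defender who divides a budget among the edges of an attack graph and perceives attack probabilities through a Prelec weighting function with parameter $\alpha\in(0,1)$. Abdallah, Naghizadeh, Hota, Cason, Bagchi and Sundaram proved that her optimal investments are unique when these probabilities are log-convex, strictly decreasing and twice continuously differentiable in the investments. (It is implicit that some asset with positive loss can be reached by the attacker.) We give a self-contained proof consisting of two short chains of inequalities, with continuity in place of differentiability. Given two distinct optimal allocations, we take the geometric mean of their perceived probabilities on each edge. This does not raise the perceived cost and leaves part of the budget unspent, and spending that part gives a contradiction.
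\end{abstract}

\section{Introduction}

An attacker who compromises one component of a networked system can often use it to reach others. Attack graphs record these dependencies, and a defender with a limited budget must decide which edges of the graph to protect. Hota et al.\ \cite{hota} formulated this decision as a convex program and studied the resulting game among several defenders.

People tend to distort probabilities when they make decisions under risk \cite{kt,prelec}. Abdallah et al.\ \cite{source} brought such distortions into the attack graph model, and later work tested and extended their model \cite{bascps,morshed}. The first finding in the summary of \cite{source}, and the one with by far the longest proof, is that the optimal investments of a behavioral defender are unique \cite[Proposition 1]{source}. It concerns Prelec weighting with $\alpha\in(0,1)$ and smooth, strictly decreasing, log-convex attack probabilities, and it tacitly requires a reachable asset with positive loss. We regard it as the main theorem of that paper.

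The obstacle to proving it is that the defender's cost is in general not strictly convex: a small change on an edge outside the attacker's best paths has no effect. The proof in \cite{source}, which is the only earlier proof of the full statement known to us, works around this as follows. It establishes convexity of the cost, and shows by a perturbation that every edge funded at an optimum lies on a critical path. It then takes the midpoint of two optima, partitions the paths and the assets according to the edges where the optima differ, and treats two cases.

In this paper, we average the \emph{perceived probabilities} instead of the investments. The strict gain from averaging then appears in the budget, where every edge counts, so it no longer matters which paths are critical. The convexity lemma, the critical path claim, the two partitions and the case distinction all disappear.

Several ingredients are known. The one-edge inequality in Lemma~\ref{lem:edge} is the midpoint form of \cite[Lemma 1]{source}, which we reprove without derivatives. Spreading freed budget over many edges also occurs in the critical path claim of \cite{source}. Deducing uniqueness from strict convexity of the feasible set is a classical device, for instance in production theory \cite[Section 5.C]{mwg}. The closest graph-theoretic result is the uniqueness of the extremal density for the modulus of a family of walks \cite[Lemma 2.1]{albin}, which covers a single-target special case (see Remark~\ref{rem:modulus}).

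Sections~\ref{sec:framework} and~\ref{sec:behavioral} recall the model, and Section~\ref{sec:unique} contains the whole uniqueness proof. For completeness, Sections~\ref{sec:cuts} and~\ref{sec:multi} give brief proofs of the results of \cite{source} on behavioral investments in cuts, existence of equilibria and their inefficiency. Our claim of a substantial simplification concerns uniqueness only.

\section{The Security Game Framework}\label{sec:framework}

The model in this section and the next is that of \cite{source}.

\subsection{Attack Graph}

Let $G=(V,\EE)$ be a finite directed graph with a source node $v_s$, where attacks begin. The other nodes are assets. For an asset $v_m$, let $\PP_m$ be the set of directed paths from $v_s$ to $v_m$. We regard $\PP_m$ as a finite family of nonempty sets of edges.\footnote{Allowing repeated nodes would change none of the maxima below, since deleting a cycle cannot decrease a product of probabilities.} The asset is \emph{reachable} if $\PP_m\neq\emptyset$, and a maximum over an empty family is taken to be $0$. When a total of $t\ge0$ is invested on an edge $e$, an attack along $e$ succeeds with probability $p_e(t)$.

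\subsection{Defenders and Their Costs}

There are finitely many defenders. Defender $D_k$ has a set of assets $V_k\subseteq V\setminus\{v_s\}$, and loses $L_m\in[0,\infty)$ if $v_m\in V_k$ is compromised. She has a budget $B_k\in[0,\infty)$ and chooses a vector $x^k$ in
\[
X_k=\{x^k\in\mathbb{R}_{\ge0}^{\EE}:\mathbf{1}^Tx^k\le B_k\}.
\]
Write $x=\sum_k x^k$ for the vector of total investments. Each asset is attacked along its most vulnerable path, so the \emph{true expected cost} of $D_k$ is
\[
\hat C_k(x)=\sum_{v_m\in V_k}L_m\max_{P\in\PP_m}\prod_{e\in P}p_e(x_e).
\]
We call $D_k$ \emph{exposed} if some reachable asset $v_m\in V_k$ has $L_m>0$.

\section{Probability Weighting and the Behavioral Security Game}\label{sec:behavioral}

Defender $D_k$ perceives probabilities through the Prelec function \cite{prelec}
\[
w_k(p)=\exp\big[-(-\log p)^{\alpha_k}\big],\qquad \alpha_k\in(0,1].
\]
She is \emph{behavioral} if $\alpha_k<1$, and perceives probabilities correctly if $\alpha_k=1$.

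\begin{definition}
In the \emph{Behavioral Security Game}, each defender $D_k$ chooses $x^k\in X_k$ to minimize her \emph{perceived expected cost}
\[
C_k(x)=\sum_{v_m\in V_k}L_m\max_{P\in\PP_m}\prod_{e\in P}w_k\big(p_e(x_e)\big).
\]
\end{definition}

\begin{assumption}\label{ass}
Each function $p_e:[0,\infty)\to(0,1]$ is continuous, strictly decreasing and log-convex.
\end{assumption}

This is weaker than \cite[Assumption 1]{source}, which also asks for two continuous derivatives.

\section{Properties of the Optimal Investments of a Single Defender}

In this section there is one defender, and we drop the index $k$ from $X_k$, $B_k$, $C_k$, $w_k$ and $\alpha_k$. Write
\[
q_e(t)=w(p_e(t)),\qquad u_m(x)=\max_{P\in\PP_m}\prod_{e\in P}q_e(x_e),
\qquad\text{so that}\qquad C(x)=\sum_{v_m\in V_k}L_m\,u_m(x).
\]

\subsection{Uniqueness of Investments}\label{sec:unique}

We begin with a single edge.

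\begin{lemma}\label{lem:edge}
Let Assumption~\ref{ass} hold and let $\alpha\in(0,1)$. Then $q_e$ is positive, continuous and strictly decreasing, and $q_e\big(\frac{a+b}{2}\big)<\sqrt{q_e(a)\,q_e(b)}$ for all distinct $a,b\ge0$.
\end{lemma}

\begin{proof}
We have $q_e=\exp(-g^\alpha)$, where $g=-\log p_e$ is nonnegative, continuous, strictly increasing and concave. This gives the first three properties. Since $g(a)\ne g(b)$, and $s\mapsto s^\alpha$ is increasing and strictly concave on $[0,\infty)$,
\[
g\Big(\frac{a+b}{2}\Big)^{\alpha}\ \ge\ \Big(\frac{g(a)+g(b)}{2}\Big)^{\alpha}\ >\ \frac{g(a)^\alpha+g(b)^\alpha}{2}.
\]
Negating and exponentiating gives the inequality.
\end{proof}

We can now prove the main result.

\begin{proposition}[{\cite[Proposition 1]{source}}]\label{prop:unique}
Consider an attack graph satisfying Assumption~\ref{ass} and an exposed defender with $\alpha\in(0,1)$. Then $C$ has exactly one minimizer in $X$.
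\end{proposition}

\begin{proof}
A minimizer exists because $C$ is continuous and $X$ is compact and nonempty. Suppose that $x\ne y$ are both minimizers. For each edge $e$, the intermediate value theorem gives $z_e$ between $x_e$ and $y_e$ with
\[
q_e(z_e)=\sqrt{q_e(x_e)\,q_e(y_e)}.
\]
Since $q_e$ is strictly decreasing, Lemma~\ref{lem:edge} gives $z_e\le\frac12(x_e+y_e)$, with strict inequality wherever $x_e\ne y_e$. Hence $\mathbf{1}^Tz<B$. Share the remaining budget equally: with $\delta=(B-\mathbf{1}^Tz)/|\EE|>0$, we have $z+\delta\mathbf{1}\in X$.

For every asset $v_m$ and every path $P\in\PP_m$,
\[
\prod_{e\in P}q_e(z_e+\delta)\ <\ \prod_{e\in P}\sqrt{q_e(x_e)\,q_e(y_e)}\ \le\ \sqrt{u_m(x)\,u_m(y)}\ \le\ \frac{u_m(x)+u_m(y)}{2}.
\]
Take the maximum over the finitely many $P\in\PP_m$, multiply by $L_m$, and sum over the reachable assets in $V_k$ (the others contribute nothing to $C$). At least one of these losses is positive, so
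\[
C(z+\delta\mathbf{1})<\frac{C(x)+C(y)}{2}=\min_X C,
\]
a contradiction.
\end{proof}

\begin{remark}
Exposure is not stated as a hypothesis in \cite{source}, but it is needed there too. Without it $C$ is identically zero and every feasible vector is optimal, so uniqueness holds only when $X$ is a single point. Thus Proposition~\ref{prop:unique} gives the result at full strength.\hfill$\blacksquare$
\end{remark}

The following example illustrates the construction and the role of $\alpha<1$.

\begin{example}
Consider the graph $v_s\to v_1\to v_2$ with $L_1=0$, $L_2=1$, $B=4$ and $p_e(t)=\exp(-t)$. For $\alpha=\frac12$, the allocations $x=(4,0)$ and $y=(0,4)$ both have perceived cost $\exp(-2)$. The construction gives $z=(1,1)$, which has the same perceived cost and uses half the budget. Spending the rest gives $(2,2)$, with perceived cost $\exp(-2\sqrt2)$. For $\alpha=1$ the construction saves nothing, and indeed every split of the full budget is optimal.
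\end{example}

\begin{remark}
The proof of Proposition~\ref{prop:unique} uses nothing about $q_e$ beyond the conclusions of Lemma~\ref{lem:edge}. It therefore applies unchanged if each edge has its own parameter $\alpha_e\in(0,1)$, or if $\alpha=1$ and every $p_e$ is strictly log-convex.\hfill$\blacksquare$
\end{remark}

\begin{remark}\label{rem:modulus}
Suppose that there is a single reachable target, $B>0$ and $p_e(t)=\exp(-t)$. In terms of the edge lengths $\rho_e=x_e^\alpha$, the defender maximizes the distance from the source to the target subject to $\sum_e\rho_e^{1/\alpha}\le B$. After rescaling, this is the modulus problem with exponent $1/\alpha$, whose solution is unique by strict convexity of the $\ell^{1/\alpha}$ norm \cite[Lemma 2.1]{albin}. Our $z$ corresponds to averaging these lengths. The proof above needs no rescaling, and so it handles several assets and general $p_e$.\hfill$\blacksquare$
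\end{remark}

\subsection{Locations of the Optimal Investments}\label{sec:cuts}

An \emph{edge cut} for a target $v_t$ is a set of edges meeting every path in $\PP_t$. The next result implies \cite[Proposition 3]{source}: in the setting below, investing only on a minimum cut is not optimal for a behavioral defender if another cut is disjoint from it. As in \cite{source}, the reason is the infinite slope of $t^\alpha$ at zero.

\begin{proposition}
Let $p_e(t)=\exp(-t)$ on every edge, $\alpha\in(0,1)$ and $B>0$. Suppose that $v_t$ is the defender's only asset with positive loss and that it is reachable. Then the minimizer of $C$ is positive on at least one edge of every edge cut for $v_t$.
\end{proposition}

\begin{proof}
Here $C(x)=L_t\exp(-d(x))$, where $d(x)=\min_{P\in\PP_t}\sum_{e\in P}x_e^\alpha$. Suppose that $x\in X$ vanishes on a cut $F$. For $\epsilon\in(0,1)$, form $x'\in X$ by scaling $x$ by $1-\epsilon$ and placing $\epsilon B/|F|$ on each edge of $F$. Every path meets $F$ and $(1-\epsilon)^\alpha\ge1-\epsilon$, so
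\[
d(x')\ge d(x)-\epsilon\,d(x)+\epsilon^\alpha\,(B/|F|)^\alpha .
\]
This exceeds $d(x)$ for small $\epsilon$, so $x$ is not optimal.
\end{proof}

\section{Analysis of Games with Several Defenders}\label{sec:multi}

\subsection{Best Responses and Existence of a PNE}

\begin{corollary}\label{cor:br}
Under Assumption~\ref{ass}, an exposed defender with $\alpha_k\in(0,1)$ has exactly one best response to any investments of the other defenders.
\end{corollary}

\begin{proof}
If the others invest a total of $c_e$ on edge $e$, apply Proposition~\ref{prop:unique} to the functions $t\mapsto p_e(c_e+t)$, which satisfy Assumption~\ref{ass}.
\end{proof}

A \emph{pure strategy Nash equilibrium} (PNE) is a profile in which every defender plays a best response. In \cite{source}, existence is deduced from Rosen's theorem on concave games \cite{rosen}. With Corollary~\ref{cor:br}, one can instead use the standard argument from Brouwer's theorem: a continuous map from a nonempty compact convex subset of $\mathbb{R}^n$ to itself has a fixed point.

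\begin{proposition}[{\cite[Proposition 4]{source}}]
Under Assumption~\ref{ass}, a Behavioral Security Game with all $\alpha_k\in(0,1]$ has a PNE.
\end{proposition}

\begin{proof}
Defenders who are not exposed have zero cost, so we fix their investments at zero and disregard them. Suppose first that all $\alpha_k<1$. By Corollary~\ref{cor:br}, best responses define a map $b$ from $\prod_kX_k$ to itself. If profiles $\mathbf{x}_n$ converge to $\mathbf{x}$, then by continuity of the costs every limit point of $b(\mathbf{x}_n)$ consists of best responses to $\mathbf{x}$, and so equals $b(\mathbf{x})$. By compactness, $b$ is continuous. It therefore has a fixed point, which is a PNE.

In general, take a PNE for the parameters $(1-\frac1n)\alpha_k$ for each $n\ge2$, and pass to a convergent subsequence. Each $C_k$ is jointly continuous in the investments and in $\alpha_k\in(0,1]$, so the equilibrium inequalities hold in the limit.
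\end{proof}

\subsection{The Price of Behavioral Anarchy}

Let $B=\sum_kB_k$ and $\hat C=\sum_k\hat C_k$. The \emph{Price of Behavioral Anarchy} (PoBA) of \cite{source} is the supremum of $\hat C$ over all PNE, divided by the minimum of $\hat C(x)$ over all $x\ge0$ with $\mathbf{1}^Tx\le B$. The upper bound below is proved as in \cite{source}. For tightness, \cite{source} uses a growing chain of defenders with equal budgets. The statement does not require equal budgets, and two edges then suffice.

\begin{proposition}[{\cite[Propositions 5 and 6]{source}}]
If $p_e(t)=\exp(-t)$ on every edge and some defender is exposed, then $\mathrm{PoBA}\le\exp(B)$. For all $B>0$ and $\epsilon>0$, some such game with total budget $B$ has $\mathrm{PoBA}\ge(1-\epsilon)\exp(B)$.
\end{proposition}

\begin{proof}
When at most $B$ is invested in total, the true success probability of every path lies in $[\exp(-B),1]$. Any two feasible values of $\hat C$ are therefore within a factor $\exp(B)$ of each other.

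For tightness, take the two edges $(v_s,v_1)$ and $(v_s,v_2)$, with $V_1=\{v_1\}$ and $V_2=\{v_2\}$. Let $B_1=B$, $B_2=0$, $L_1=\epsilon\exp(-B)$ and $L_2=1$. At the only PNE, $D_1$ spends everything on $(v_s,v_1)$, so $\hat C\ge1$. Spending everything on $(v_s,v_2)$ gives $\hat C=(1+\epsilon)\exp(-B)$. Hence $\mathrm{PoBA}\ge\exp(B)/(1+\epsilon)\ge(1-\epsilon)\exp(B)$.
\end{proof}

\section{Summary of Findings}

We gave a short proof of the theorem of Abdallah et al.\ that an exposed defender with Prelec parameter $\alpha\in(0,1)$ has unique optimal investments. It requires only that the attack probabilities be continuous, strictly decreasing and log-convex. The proof rests on one observation: the geometric mean of two distinct affordable vectors of perceived probabilities can be bought for less than the full budget, at no more than their average perceived cost. The only property of the attack graph that it uses is that each asset has finitely many attack paths, each of them nonempty.

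\end{document}
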